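\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}

\title{On the distribution of the number of internal equilibria in two-strategy random evolutionary games: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the formula of Duong, Tran and Han for the distribution of the number of internal equilibria of a $d$-player two-strategy random game. As in their theorem, the payoff differences are i.i.d.\ and are standard normal, uniform on $[-1,1]$, or differences of two independent such uniform variables. The proof uses the classical change of variables from coefficients to zeros, in a basis where its Jacobian matrix is already triangular. We also reprove their estimates for independent payoff differences with a common sign distribution, with equilibria counted with multiplicity. There, one application of inclusion--exclusion replaces the recurrences and the bivariate generating function.
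\end{abstract}

\section{Introduction}

\subsection{Motivation}

Evolutionary game theory describes how the frequencies of competing strategies change under selection \cite{HS98}. An internal equilibrium is a state in which the strategies coexist. If the payoffs are unknown and are modelled as random, then the number of such states is random too. For $d$ players and two strategies, it is the number of positive zeros of
\begin{equation}\label{eq:P}
P(y)=\sum_{j=0}^{n}\delta_j\beta_j\,y^j,\qquad n=d-1\geq1,\qquad \delta_j=\binom nj,
\end{equation}
where $\beta_j=a_j-b_j$ are the payoff differences (see Section~\ref{sec:replicator}). Let $p_m$ be the probability that $P$ has exactly $m$ positive zeros, counted with multiplicity.

Games with few players were studied in \cite{GT10,HTG12}. Duong, Tran and Han \cite{DTH17} found an integral formula for $p_m$ for every $d$, together with estimates that depend only on the signs of the $\beta_j$. Their formula rests on a Jacobian quoted from Zaporozhets \cite{Zap06}, and their estimates on a long calculation with recurrences. This leads to the question
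\begin{center}
\textit{How much calculation do these two results need?}
\end{center}
We show that the first can be read off the diagonal of a triangular matrix, and that the second comes from counting disjoint pairs of neighbours in a row.

\subsection{Summary of main results}

Both theorems below are due to \cite{DTH17}; this paper concerns their proofs. Given non-negative integers with $m+2k+\ell=n$, put
\[
\Omega=(0,\infty)^m\times(-\infty,0)^\ell\times(0,\infty)^k\times(0,\pi)^k .
\]
A point $w=(x_1,\dots,x_{m+\ell},r_1,\dots,r_k,\theta_1,\dots,\theta_k)$ of $\Omega$ encodes the list of zeros
\[
z(w)=(x_1,\dots,x_{m+\ell},\,r_1e^{\mathrm i\theta_1},r_1e^{-\mathrm i\theta_1},\dots,r_ke^{\mathrm i\theta_k},r_ke^{-\mathrm i\theta_k})\in\C^n .
\]
Let $e_j$ be the $j$th elementary symmetric polynomial, with $e_0=1$. For $z=z(w)$ write
\[
\sigma_j=e_j(z),\qquad \Delta=\prod_{i<j}|z_i-z_j|,\qquad u_j=\frac{|\sigma_j|}{\delta_j},\qquad M=\frac1{\max_{0\le j\le n}u_j}.
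\]

\begin{theorem}[The distribution of the number of internal equilibria]\label{thm:main1}
Let $d\ge2$ and assume one of the following:
\begin{itemize}
\item[C1)] the $\beta_j$ are i.i.d.\ standard normal;
\item[C2)] the $\beta_j$ are i.i.d.\ uniform on $[-1,1]$;
\item[C3)] the $2d$ payoffs $a_j,b_j$ are i.i.d.\ uniform on $[-1,1]$.
\end{itemize}
Then $p_m=\sum_{k=0}^{\lfloor (n-m)/2\rfloor}p_{m,2k,n-m-2k}$ for $0\le m\le n$, where
\begin{equation}\label{eq:main}
p_{m,2k,\ell}=\frac{2^k}{m!\,k!\,\ell!\;\delta_0\cdots\delta_n}\int_\Omega r_1\cdots r_k\,\Delta\,W\,dw
\end{equation}
is the probability that $P$ has $m$ positive, $2k$ non-real and $\ell$ negative zeros, and
\begin{equation}\label{eq:W}
W=\begin{cases}
\Gamma(d/2)\,\pi^{-d/2}\,(u_0^2+\dots+u_n^2)^{-d/2}&\text{in case C1)},\\[3pt]
2^{1-d}M^d/d&\text{in case C2)},\\[3pt]
2\sum_{i=0}^d(-1)^ie_i(u_0,\dots,u_n)\,M^{d+i}/(d+i)&\text{in case C3)}.
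\end{cases}
\end{equation}
\end{theorem}

The idea of integrating over the zeros is taken from \cite{Zap06,DTH17}. G\"otze, Koleda and Zaporozhets \cite{GKZ16} obtain the joint density of the zeros as a special case of a formula for all correlation functions. They use the area formula, as we do, but also the inverse of a real Vandermonde matrix and a second change of variables.

The Jacobian itself is classical, and the shortest evaluations known to us proceed in one of three ways:
\begin{itemize}
\item by repeated column subtraction, using a recursion for symmetric polynomials \cite[Lemma~4]{Kol18};
\item by reduction to Vandermonde's determinant, through the inverse matrix \cite{Rom13} or through power sums \cite{DH98};
\item by divisibility and a degree count, followed by the determination of a constant \cite[Lemma~1.1.1]{HKPV09}.
\end{itemize}
Lemma~\ref{lem:jac} needs no induction, no auxiliary determinant and no undetermined constant. It writes the derivative in Newton's interpolation basis, where it is triangular. That basis is a standard tool for Vandermonde matrices, and here it does the work of the column subtractions in one step. We have not seen it applied to this problem, but claim no priority for so elementary an observation. The saving over the three arguments above is modest, since they are short already.

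The second result requires no densities. Given $0\le\alpha\le1$, put $q=\alpha(1-\alpha)$ and
\[
f_N(h)=\sum_{j=h}^{\lfloor N/2\rfloor}(-1)^{j-h}\binom jh\binom{N-j}{j}q^j\qquad(N,h\ge0).
\]
Empty sums and binomial coefficients out of range are zero, and $0^0=1$.

\begin{theorem}\label{thm:main2}
Let $d\ge2$, and let the $\beta_j$ be independent with $\Pp(\beta_j>0)=\alpha$ and $\Pp(\beta_j<0)=1-\alpha$. Then, with equilibria counted with multiplicity,
\begin{equation}\label{eq:bound}
p_m\le\sum_{\substack{m\le k\le n\\ k-m\ \mathrm{even}}}p_{k,n},
\end{equation}
where $p_{k,n}$, the probability of $k$ sign changes in $\beta_0,\dots,\beta_n$, is given by
\begin{equation}\label{eq:pkn}
p_{2h+1,n}=2q\,f_{n-1}(h),\qquad p_{2h,n}=f_n(h)-2q\,f_{n-1}(h).
\end{equation}
If $\alpha=\frac12$, then $p_{k,n}=2^{-n}\binom nk$ and the sum in \eqref{eq:bound} equals $2^{-n}\sum_{j\ge m-1}\binom{n-1}{j}$. For every $\alpha$:
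\begin{itemize}
\item[1)] $p_{d-1}\le2^{1-d}$, and $p_{d-2}\le(d-1)2^{1-d}$ if $d\ge3$;
\item[2)] if $d=2$, then $p_0=\alpha^2+(1-\alpha)^2$ and $p_1=2\alpha(1-\alpha)$;
\item[3)] if $d=3$, then $p_1=2\alpha(1-\alpha)$.
\end{itemize}
\end{theorem}

In \cite{DTH17} the numbers $p_{k,n}$ are found from boundary cases, two coupled recurrences and a generating function in two variables. We count only the changes that return to the initial sign, since two such changes cannot overlap. The number of sign changes is the number of runs minus one, whose law is classical \cite{WH36,GG92}. Counting a pattern by inclusion--exclusion is standard as well; see \cite{GJ79} for the general method.

\subsection{Organisation of the paper}

Section~\ref{sec:replicator} explains where \eqref{eq:P} comes from. Sections~\ref{sec:distribution} and~\ref{sec:universal} prove Theorems~\ref{thm:main1} and~\ref{thm:main2} independently of each other, and check that our expressions agree with those of \cite{DTH17}. Section~\ref{sec:discussion} discusses the hypotheses.

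\section{Replicator dynamics}\label{sec:replicator}

Let strategies A and B have frequencies $x$ and $1-x$ in an infinite population. A player who meets $j$ users of A among $n=d-1$ randomly drawn co-players earns $a_j$ by playing A and $b_j$ by playing B. The replicator equation \cite{HS98,GT10} is $\dot x=x(1-x)(\pi_A-\pi_B)$, where the difference of the mean payoffs is
\[
\pi_A-\pi_B=\sum_{j=0}^n\beta_j\binom njx^j(1-x)^{n-j}=(1-x)^nP\Big(\frac x{1-x}\Big).
\]
So $y=x/(1-x)$ maps the equilibria in $(0,1)$ bijectively onto the positive zeros of $P$.

\section{The distribution of the number of positive zeros and its application to games}\label{sec:distribution}

We use the change of variables theorem in its many-to-one form, known as the area formula \cite[3.2.5]{Fed69}. If $U\subset\R^N$ is open, $\Phi:U\to\R^N$ is $C^1$, and $g\ge0$ is Borel, then
\begin{equation}\label{eq:area}
\int_Ug(\Phi(v))\,|\det D\Phi(v)|\,dv=\int_{\R^N}g(y)\,\#\Phi^{-1}(y)\,dy .
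\end{equation}

\subsection{Positive zeros of a random polynomial}

Identify the polynomial $y_0t^n+\dots+y_n$ with the vector $(y_0,\dots,y_n)$.

\begin{lemma}\label{lem:jac}
The map $Q:\C^{n+1}\to\C^{n+1}$ given by $Q(z,c)=c\,(t-z_1)\cdots(t-z_n)$ has complex Jacobian determinant of modulus $|c|^n\prod_{i<j}|z_i-z_j|$.
\end{lemma}

\begin{proof}
Fix $(z,c)$, and for $0\le j\le n$ put $N_j=\prod_{i\le j}(t-z_i)$ and $R_j=\prod_{i>j}(t-z_i)$. Each $N_j$ is monic of degree $j$. Hence writing the columns of $DQ$ in the basis $N_0,\dots,N_n$ leaves $|\det DQ|$ unchanged, and $N_j,\dots,N_n$ span the multiples of $N_j$ of degree at most $n$. Since $t-z_j$ divides $R_j(t)-R_j(z_j)$, these columns are
\[
\frac{\partial Q}{\partial z_j}=-c\,R_j(t)\,N_{j-1}=-c\,R_j(z_j)\,N_{j-1}+(\text{a multiple of }N_j),\qquad\frac{\partial Q}{\partial c}=N_n .
\]
The matrix is therefore triangular, with diagonal $-cR_1(z_1),\dots,-cR_n(z_n),1$.
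\end{proof}

\begin{theorem}\label{thm:general}
Let the real random variables $\xi_0,\dots,\xi_n$ have a joint density $p$, and let $m+2k+\ell=n$. The probability that $\xi_0t^n+\dots+\xi_n$ has $m$ positive, $2k$ non-real and $\ell$ negative zeros is
\begin{equation}\label{eq:general}
\frac{2^k}{m!\,k!\,\ell!}\int_\Omega r_1\cdots r_k\,\Delta\int_\R|c|^n\,p\big(c\sigma_0,-c\sigma_1,\dots,(-1)^nc\sigma_n\big)\,dc\,dw .
\end{equation}
Summing over $k$, with $\ell=n-m-2k$, gives the probability of exactly $m$ positive zeros.
\end{theorem}

\begin{proof}
Almost every real polynomial $y$ has degree $n$ and simple non-zero zeros. Indeed, for fixed $y_0\ne0,y_1,\dots,y_{n-1}$, this fails only if $-y_n$ is $0$ or one of the finitely many critical values of $y_0t^n+\dots+y_{n-1}t$. In particular, the last assertion follows from the first.

Define $\Phi:\Omega\times\R\to\R^{n+1}$ by $\Phi(w,c)=Q(z(w),c)=((-1)^jc\sigma_j)_{j=0}^n$. For $y$ as above, a preimage is an ordering of its positive zeros, of its negative zeros, and of its zeros in the upper half-plane. So $\#\Phi^{-1}(y)$ is $m!\,k!\,\ell!$ if $y$ is of the prescribed type, and $0$ otherwise. In the chain rule, each conjugate pair contributes the factor
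\[
\det\frac{\partial(re^{\mathrm i\theta},re^{-\mathrm i\theta})}{\partial(r,\theta)}=-2\mathrm ir .
\]
Thus $|\det D\Phi|=2^kr_1\cdots r_k|c|^n\Delta$ by Lemma~\ref{lem:jac}. Now take $g=p$ in \eqref{eq:area}.
\end{proof}

\subsection{The number of internal equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:main1}]
In case C3) replace every $\beta_j$ by $\beta_j/2$, which does not move the zeros. In the three cases the $\beta_j$ are then i.i.d.\ with the even densities
\[
\varphi(s)=(2\pi)^{-1/2}e^{-s^2/2},\qquad\varphi(s)=\tfrac12\mathbf 1_{|s|\le1},\qquad\varphi(s)=(1-|s|)\mathbf 1_{|s|\le1}.
\]
The coefficients $\xi_j=\delta_j\beta_{n-j}$ have joint density $\prod_j\varphi(y_j/\delta_j)/\delta_j$. So \eqref{eq:general} becomes \eqref{eq:main} with
\[
W=2\int_0^\infty c^{d-1}\prod_{j=0}^n\varphi(cu_j)\,dc .
\]
All the $cu_j$ are at most $1$ exactly when $c\le M$. Hence $W$ equals, respectively,
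\[
\frac2{(2\pi)^{d/2}}\int_0^\infty c^{d-1}e^{-\frac{c^2}2\sum_ju_j^2}\,dc,\qquad
2^{1-d}\int_0^Mc^{d-1}\,dc,\qquad
2\int_0^Mc^{d-1}\prod_{j=0}^n(1-cu_j)\,dc .
\]
These are the values in \eqref{eq:W}, because $2\int_0^\infty c^{d-1}e^{-\lambda c^2}dc=\Gamma(d/2)\lambda^{-d/2}$ for $\lambda>0$, and $\prod_j(1-cu_j)=\sum_i(-c)^ie_i(u_0,\dots,u_n)$.
\end{proof}

\begin{remark}
In cases C1) and C2), formula \eqref{eq:main} is the one in \cite[Theorem~3.2]{DTH17}. Case C3) is written there in terms of $K_i=e_i(1/u_0,\dots,1/u_n)$. These are defined for almost every $w$, since each $\sigma_j$ is a non-zero analytic function of $w\in\R^n$. As $e_{d-i}(u_0,\dots,u_n)=K_i\prod_ju_j$, replacing $i$ by $d-i$ in \eqref{eq:W} gives their form,
\[
W=2(-1)^d\prod_{j=0}^n\frac{|\sigma_j|}{\delta_j}\;\sum_{i=0}^d(-1)^i\frac{K_i}{2d-i}M^{2d-i}.
\]
Their formulas for the maximal number of equilibria are the case $m=n$, $k=\ell=0$.
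\end{remark}

\subsection{A concrete example}

Take $d=3$ and $m=2$ in case C2). The substitution $u_1=(x_1+x_2)/2$, $u_2=x_1x_2$ is two-to-one off the diagonal and has $\Delta\,dx_1dx_2=2\,du_1du_2$. Therefore
\[
p_2=\frac1{12}\int_0^\infty\int_0^{u_1^2}\frac{du_2\,du_1}{\max(1,u_1,u_2)^3}=\frac1{12}\Big(\frac13+1+\frac13\Big)=\frac5{36}.
\]
As a check, $\beta_0+2\beta_1y+\beta_2y^2$ has two distinct positive zeros exactly when its signs alternate and $|\beta_1|>|\beta_0\beta_2|^{1/2}$. This has probability $\frac14\big(1-(\frac23)^2\big)=\frac5{36}$.

\section{Universal estimates for $p_m$}\label{sec:universal}

\begin{theorem}[Descartes' rule of signs, see \cite{Cur18}]
Let a non-zero real polynomial have $\kappa$ positive zeros, counted with multiplicity, and $v$ sign changes in its sequence of non-zero coefficients. Then $v-\kappa$ is even and non-negative.
\end{theorem}

Assume the hypotheses of Theorem~\ref{thm:main2}. Let $s_j$ be the sign of $\beta_j$, and let $\kappa$ and $v$ refer to $P$. Then $p_{k,n}=\Pp(v=k)$, and the rule gives \eqref{eq:bound} at once, as in \cite{DTH17}. It remains to find the law of $v$.

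\subsection{The symmetric case}

\begin{proposition}\label{prop:sym}
If $\alpha=\frac12$, then $p_{k,n}=2^{-n}\binom nk$, and the sum in \eqref{eq:bound} is $2^{-n}\sum_{j\ge m-1}\binom{n-1}j\le\frac12$.
\end{proposition}

\begin{proof}
Each subset of the $n$ gaps is the set of changes of exactly two of the $2^{n+1}$ equally likely sign sequences. For the sum, add the identities $\binom nk=\binom{n-1}{k-1}+\binom{n-1}k$ over $k=m,m+2,\dots$.
\end{proof}

\subsection{The general case}

\begin{lemma}\label{lem:pattern}
Fix one of the patterns $(+,-)$ and $(-,+)$. Let $X$ count its occurrences at adjacent places in a row of $N\ge0$ independent signs, each positive with probability $\alpha$. Then $\Pp(X=h)=f_N(h)$.
\end{lemma}

\begin{proof}
Two occurrences cannot overlap. There are $\binom{N-j}j$ ways to choose $j\le N/2$ disjoint pairs of adjacent places, as one sees by shrinking each pair to a point. The chosen pairs all show the pattern with probability $q^j$. Thus
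\[
\E\,t^X=\sum_{j\ge0}\E\binom Xj(t-1)^j=\sum_{j=0}^{\lfloor N/2\rfloor}\binom{N-j}jq^j(t-1)^j .
\]
Compare the coefficients of $t^h$.
\end{proof}

\begin{proposition}\label{prop:gen}
Formula \eqref{eq:pkn} holds for every $\alpha\in[0,1]$.
\end{proposition}

\begin{proof}
The sign changes alternately leave the sign $s_0$ and return to it, so there are $\lfloor v/2\rfloor$ returns. They are the occurrences of $(-s_0,s_0)$ in $s_1,\dots,s_n$. Conditioning on $s_0$ and using Lemma~\ref{lem:pattern}, we get $p_{2h,n}+p_{2h+1,n}=f_n(h)$.

Next, $v$ is odd exactly when $s_n=-s_0$, which has probability $2q$. In that event all returns lie within $s_1,\dots,s_{n-1}$. Conditioning on $(s_0,s_n)$ gives $p_{2h+1,n}=2q\,f_{n-1}(h)$.
\end{proof}

\begin{corollary}\label{cor:ends}
Under the hypotheses of Theorem~\ref{thm:main2}, assertions 1)--3) hold, and
\begin{gather*}
p_0\ge\alpha^d+(1-\alpha)^d,\qquad p_1\ge2q\sum_{i=0}^{d-2}\alpha^i(1-\alpha)^{d-2-i},\\
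p_{d-1}\le\begin{cases}q^h&\text{if }n=2h,\\2q^{h+1}&\text{if }n=2h+1,\end{cases}\qquad
p_{d-2}\le\begin{cases}2h\,q^h&\text{if }n=2h,\\(h+1)q^h-2q^{h+1}&\text{if }n=2h+1.\end{cases}
\end{gather*}
\end{corollary}

\begin{proof}
By Descartes' rule, $\kappa=v$ whenever $v\le1$ or $\kappa\ge n-1$. So it suffices to identify the four right-hand sides with $p_{0,n}$, $p_{1,n}$, $p_{n,n}$ and $p_{n-1,n}$. The first is the probability that all signs agree. The second is $2qf_{n-1}(0)$, since a row avoiding $(+,-)$ consists of minus signs followed by plus signs. The other two follow from \eqref{eq:pkn} and
\[
f_{2h-1}(h)=0,\qquad f_{2h}(h)=q^h,\qquad f_{2h+1}(h)=(h+1)q^h .
\]

The bound for $p_{d-1}$ is non-decreasing in $q\in[0,\frac14]$. So is the bound for $p_{d-2}$ when $d\ge3$: for odd $n$ its derivative is $(h+1)q^{h-1}(h-2q)\ge0$. Evaluating at $q=\frac14$ gives 1). For $d=2$ and $d=3$ the events $\kappa=1$ and $v=1$ coincide and have probability $2q$. This gives 2) and 3).
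\end{proof}

Together with Propositions~\ref{prop:sym} and~\ref{prop:gen}, this proves Theorem~\ref{thm:main2}.

\begin{remark}
To recover the multinomial form of \cite[Theorem~4.10]{DTH17}, collect the terms in $q^{n-i}$. With multinomial coefficients equal to zero when an entry is negative, \eqref{eq:pkn} reads
\begin{gather*}
p_{2h+1,n}=2\sum_i(-1)^{n-h-i-1}B_i\,q^{n-i},\qquad p_{2h,n}=\sum_i(-1)^{n-h-i}(A_i+2B_i)\,q^{n-i},\\
A_i=\binom i{h,\;n-h-i,\;2i-n},\qquad B_i=\binom i{h,\;n-h-i-1,\;2i-n+1}.
\end{gather*}
The first sum is their formula for odd $k$. In the second, $A_i+2B_i=\frac{n-2h+1}{2i-n+1}A_i$ when $2i\ge n$. The only other index that can contribute is $i=(n-1)/2$ for odd $n$, where $A_i=0$ and $B_i=\binom ih$. This gives their formula for even $k$, including its extra term.
\end{remark}

\section{Further discussion}\label{sec:discussion}

We close with three comments on the hypotheses.

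\textit{Scales and weights.} Multiplying $P$ by a non-zero constant does not move its zeros. So Theorem~\ref{thm:main1} holds unchanged for any common non-degenerate centred normal law, and for any common interval symmetric about $0$. Its proof also works for arbitrary positive weights with $\delta_j=\delta_{n-j}$. The choice $\delta_j=\binom nj^{1/2}$ in case C1) gives the Gaussian formula for asymmetric games in \cite[Theorem~3.3]{DH23}.

\textit{Signs.} The factors $(-1)^j$ in \eqref{eq:general} appear in \cite{GKZ16} but are omitted in \cite[Theorem~3.1]{DTH17}. They make no difference in cases C1)--C3). For general densities they are needed, as the case $n=1$ with $\xi_0,\xi_1>0$ shows. The sign hypothesis in Theorem~\ref{thm:main2} is that of \cite[Section~4.2]{DTH17}; the introduction of that paper misprints $1-\alpha$ as $\alpha$.

\textit{Multiplicities.} If the $\beta_j$ are independent and have no atoms, the first step in the proof of Theorem~\ref{thm:general} shows that all zeros are almost surely simple. If atoms are allowed, Theorem~\ref{thm:main2} does require multiplicities to be counted. For example, with $d=3$ and fair signs $\beta_j=\pm1$, we have $P=\pm(1-y)^2$ with probability $\frac14$. Exactly one distinct equilibrium then occurs with probability $\frac34$ rather than $\frac12$.

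\end{document}
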